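# The differential inclusion limit theorem for Markov chains has a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gast and Gaujal proved that a Markov chain with vanishing step size stays close in probability, over any finite horizon, to the solution set of the differential inclusion obtained by convexifying its drift. The drift may be discontinuous. The assumptions are that the initial state converges, that the drift grows at most linearly and that the noise is uniformly integrable, the last two uniformly in the scaling parameter.

We give a simpler proof of this theorem, with the same assumptions and conclusion. The velocity of a limit path is written as a limit of convex combinations of $d+1$ values of the drift, where $d$ is the dimension. It then lies in the convexified drift by definition. No regularity of the set-valued drift, weak topology or separation theorem is needed, and one telescoping inequality controls the noise.

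*Keywords:* Markov chain, stochastic approximation, differential inclusion, discontinuous drift, Carathéodory's theorem.

## 1. Introduction

Large stochastic systems are often analyzed by replacing a Markov chain with the differential equation driven by its drift. When the drift is Lipschitz, this is justified by classical results such as those of Kurtz [9]. Empty buffers, priorities and thresholds make the drift discontinuous, and the equation may then have no solution.

Gast and Gaujal [7, Theorem 1] showed that the approximation survives if the equation is replaced by a differential inclusion (DI) $\dot y\in F(y)$. Here $F(y)$ is the convex hull of the limit values of the rescaled drifts near $y$. Their theorem holds on finite horizons, for drifts of linear growth and uniformly integrable noise. Related results are known for decreasing step sizes [3, 10], for constant step sizes on a compact state space [12], and for constant step sizes under a moment condition of order greater than one [4].

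These works rely on the upper semicontinuity of $F$. The usual route is to show that the process nearly solves the DI, and then that limits of near solutions are solutions. The last step is done by weak compactness and convexity [2, 4, 7, 10] or, in Filippov's deterministic theory, by difference quotients [5].

The purpose of this paper is to show that this intermediate theory can be skipped. A noiseless example gives the idea. Take the drift $f(y)=-1$ for $y>0$ and $f(y)=1$ for $y\le 0$, with step size $\gamma$ and initial state $0$. The chain alternates between $0$ and $\gamma$. Its path tends to the zero function, but its slopes $\pm1$ do not converge. Now average the slopes over a time window that shrinks more slowly than $\gamma$. The average tends to the correct velocity $0$, and it only involves values of $f$ at points that tend to $0$.

In general, we take a window whose length is about the square root of the distance between the integrated drift and its limit. By Carathéodory's theorem, the average of the drift over this window is a convex combination of only $d+1$ of its values. One can therefore pass to the limit term by term, and the result is an element of $F$ by definition.

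We state the theorem in Section 2 and compare the new proof with earlier ones in Section 3. Appendix A lists the three textbook facts that we use. Appendix B contains the complete proof.

## 2. Markov chains and their differential inclusion limit

This section recalls the setting of [7] and states the theorem (§2.1). It then makes the meaning of the noise assumption precise (§2.2).

### 2.1. Construction of the set-valued drift and main result

For each $N$, let $Y^N(k)$, $k\ge0$, be a Markov chain in $\mathbb R^d$ with natural filtration $(\mathcal F_k)$, and let $\gamma^N>0$. The *rescaled drift* is

$$f^N(y)=\frac1{\gamma^N}\,\mathbb E\big(Y^N(k+1)-Y^N(k)\mid Y^N(k)=y\big),$$

and the *noise* $U^N$ is defined by

$$Y^N(k+1)=Y^N(k)+\gamma^N\Big(f^N(Y^N(k))+U^N(k+1)\Big).\tag{1}$$

The Markov property gives $\mathbb E(U^N(k+1)\mid\mathcal F_k)=0$. We write $\bar Y^N$ for the function that equals $Y^N(k)$ at time $k\gamma^N$ and is affine between consecutive such times.

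The set-valued drift is

$$F(y)=\operatorname{conv}\Big\{w:\ w\text{ is an accumulation point of }\big(f^N(y^N)\big)_N\text{ for some sequence }y^N\to y\Big\}.\tag{2}$$

Here conv is the plain convex hull. The theorem below therefore also holds if the closed convex hull is used.

Let $\mathscr S_T(y_0)$ be the set of absolutely continuous functions $y:[0,T]\to\mathbb R^d$ such that

$$y(0)=y_0\qquad\text{and}\qquad\dot y(t)\in F(y(t))\ \text{ for almost every }t.\tag{3}$$

The norm $\|\cdot\|$ is Euclidean, and $\|x\|_T=\sup_{0\le t\le T}\|x(t)\|$.

**Theorem 1** (Gast and Gaujal [7]). *Let $Y^N$ satisfy (1). Assume that*

- *$\gamma^N\to0$, and there is a constant $c$ such that $\|f^N(y)\|\le c(1+\|y\|)$ for all $N$ and $y$;*
- *the martingale differences $U^N(k)$ are uniformly integrable:*

$$\rho(R):=\sup_{N,\,k\ge1}\mathbb E\big(\|U^N(k)\|\,\mathbf 1_{\|U^N(k)\|\ge R}\big)\longrightarrow0\quad\text{as }R\to\infty.\tag{4}$$

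*If $Y^N(0)\to y_0$ in probability, then for every $T>0$,*

$$\inf_{y\in\mathscr S_T(y_0)}\|\bar Y^N-y\|_T\longrightarrow0\quad\text{in probability.}$$

*Proof.* See Appendix B.1. □

The existence of a solution of (3) is not assumed. With the convention $\inf\emptyset=+\infty$, it is part of the conclusion. As noted in [7], uniqueness gives convergence to a single path.

**Corollary 2.** *Under the assumptions of Theorem 1, if $\mathscr S_T(y_0)=\{y\}$, then $\|\bar Y^N-y\|_T\to0$ in probability.*

### 2.2. The uniform integrability condition

In [7], the noise assumption is written with the conditional tails

$$r^N_k(R)=\mathbb E\big(\|U^N(k+1)\|\,\mathbf 1_{\|U^N(k+1)\|\ge R}\mid Y^N(k)\big),$$

which must vanish uniformly as $R\to\infty$. Uniformity in $N$ is implicit in that statement and is used in its proof. It cannot be dropped. Indeed, let every $Y^N$ be the simple random walk on $\mathbb Z$ started at $0$, and let $\gamma^N=1/N$. Then $f^N=0$ and each $U^N$ is bounded. Yet the only solution of (3) is $0$, while $|\bar Y^N(1/N)|=1$.

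If the $r^N_k(R)$ are bounded by a deterministic function of $R$ that tends to $0$, then (4) follows by taking expectations. Condition (4) is also the form used in the proof of [7, Lemma 16]. One could instead read the assumption as $\sup_{N,k}r^N_k(R)\to0$ almost surely. The next statement covers that reading too.

**Proposition 3.** *Theorem 1 remains true if (4) is replaced by the following condition: for every $\delta>0$,*

$$\lim_{R\to\infty}\ \sup_N\ \mathbb P\Big(\sup_k r^N_k(R)>\delta\Big)=0.$$

*Proof.* See Appendix B.2. □

## 3. Comparison with earlier proofs

### 3.1. Steps that are no longer needed

We keep the outline of [7]: the noise vanishes, the integrated drift has a convergent subsequence, and the limit solves the DI. Table 1 shows how each task is carried out.

| Task | Proof in [7] | Present proof |
|---|---|---|
| Noise | Truncate, recenter, and apply a maximal inequality to each of two martingales | One telescoping inequality |
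| Compactness of paths | Growth bound and Arzelà–Ascoli | The same |
| Regularity of $F$ | Upper semicontinuity is proved | Not needed |
| Link between $f^N$ and $F$ | Locally uniform approximation by enlargements $F^\delta$ | Definition (2) |
| Identification of the limit | Weak compactness in $L^2$, and weak closedness of closed convex sets | One difference quotient and Carathéodory's theorem |
| Return to probability | Almost surely convergent subsequences | One sample path for each $N$ |

Table 1: Ingredients of the two proofs of Theorem 1.

The most elementary alternative that we know is to replace the weak compactness step of [7] by Filippov's lemma on limits of approximate solutions [5, §§5 and 7]. That lemma takes two successive limits, first along the approximations on a fixed window and then in the length of the window. It applies to an upper semicontinuous map with compact convex values. One must therefore still prove that (2) has these properties, and that $f^N$ is locally uniformly close to its graph.

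Tying the window to the error merges the two limits and removes both preliminary steps. We never even use that $F(y)$ is closed.

### 3.2. Origin of the ideas

The statement and the decomposition into drift and noise come from [7], which draws on [3]. The use of difference quotients is classical, and Filippov's lemma is the closest earlier argument known to us. For a drift that does not depend on $N$, Lemma 6 below is close to the known fact that Hermes solutions are Krasovskii solutions (see Hájek [8]).

Choosing a window that shrinks slowly along a sequence is a diagonal device, familiar from the blow-up method of Fonseca and Müller [6]. Extracting limits from a Carathéodory representation is the standard way to show that the convex hull of a compact set is compact.

Lemma 5 is the proof of Kolmogorov's inequality, with the square capped at $1$. Martingale bounds based on functions that are quadratic near $0$ and linear at infinity are known, for instance the Topchii–Vatutin inequality [1]. We claim none of these devices as new. Our contribution is to combine them so that Theorem 1 follows directly from definition (2).

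### 3.3. Limitations of the approach

The argument uses the finite dimension of the state space. Like the proof in [7], it rests on compactness and gives no speed of convergence. The quantitative bound of [7, Theorem 4], which requires a one-sided Lipschitz condition, is a separate result and is not treated here.

## 4. Conclusion and future work

We proved the finite-horizon limit theorem of [7] from an elementary martingale estimate and three textbook facts, without the theory of set-valued maps. The Markov property is used only to make the noise a martingale difference sequence. Since Lemma 6 is deterministic, the same proof applies to any noise for which the partial sums in (B.2) vanish uniformly in probability. It would be interesting to know whether the argument can also shorten the proofs for drifts given by selection integrals, as in [4].

## Appendix A. Classical facts

**Proposition 4** ([13, Theorems 11.28 and 7.20] and [11, Theorem 17.1]).

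1. *(Arzelà–Ascoli) A sequence of $K$-Lipschitz functions $[0,T]\to\mathbb R^d$ with a common value at $0$ has a uniformly convergent subsequence.*
2. *(Lebesgue) A Lipschitz function $[0,T]\to\mathbb R^d$ is absolutely continuous and differentiable almost everywhere.*
3. *(Carathéodory) Every point of the convex hull of a set $A\subset\mathbb R^d$ is a convex combination of $d+1$ points of $A$, not necessarily distinct.*

## Appendix B. Proofs of Theorem 1 and Proposition 3

### Appendix B.1. Proof of Theorem 1

We begin with two lemmas. The first one controls the noise. The second one is deterministic and identifies the limit.

**Lemma 5.** *Let $\xi_1,\dots,\xi_n$ be integrable martingale differences in $\mathbb R^d$ for a filtration $(\mathcal F_k)$, and let $S_k=\xi_1+\dots+\xi_k$, with $S_0=0$. Then*

$$\mathbb P\Big(\max_{k\le n}\|S_k\|\ge1\Big)\le\sum_{k=1}^n\mathbb E\,\phi(\xi_k),\qquad\text{where }\ \phi(u)=\min\big(\|u\|^2,\,3\|u\|\big).$$

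*Proof.* For $\|x\|<1$ and any $u\in\mathbb R^d$,

$$\min\big(1,\|x+u\|^2\big)\le\|x\|^2+2\langle x,u\rangle+\phi(u).$$

Indeed, the right-hand side equals $\|x+u\|^2$ if $\|u\|\le3$, and is at least $\|u\|>1$ otherwise.

Let $B_k$ be the event that $\|S_j\|<1$ for all $j\le k$. Set $W_k=\|S_k\|^2$ on $B_k$ and $W_k=1$ outside $B_k$. On $B_k$ we have $W_{k+1}=\min(1,\|S_k+\xi_{k+1}\|^2)$, and outside $B_k$ we have $W_{k+1}=W_k$. Hence

$$W_{k+1}\le W_k+2\langle\mathbf 1_{B_k}S_k,\xi_{k+1}\rangle+\phi(\xi_{k+1}).$$

The inner product has mean zero, because $\mathbf 1_{B_k}S_k$ is bounded and $\mathcal F_k$-measurable. Take expectations and sum over $k<n$. The lemma follows, since $W_0=0$ and $\mathbb P(B_n^c)\le\mathbb E W_n$. □

**Lemma 6.** *Let $\gamma^N$ and $f^N$ satisfy the first assumption of Theorem 1. For each $N$ in an infinite set of integers, let $(x^N_k)_{k\ge0}$ be a sequence in $\mathbb R^d$. Let $\bar x^N$ be its piecewise affine interpolation, with $\bar x^N(k\gamma^N)=x_k^N$, and let*

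$$z^N(t)=y_0+\int_0^tf^N\big(x^N_{\lfloor s/\gamma^N\rfloor}\big)\,ds.$$

*If $\|\bar x^N-z^N\|_T\to0$, then a subsequence of $\bar x^N$ converges uniformly on $[0,T]$ to an element of $\mathscr S_T(y_0)$.*

*Proof.* We first extract a limit. We may assume that $\|\bar x^N-z^N\|_T\le1$ for all $N$. Put $a_k=2+\|z^N(k\gamma^N)\|$. If $k\gamma^N\le T$, then $\|f^N(x^N_k)\|\le ca_k$, so that $a_{k+1}\le(1+c\gamma^N)a_k$. By induction,

$$\|f^N(x^N_k)\|\le K:=c\,(2+\|y_0\|)\,e^{cT}\qquad\text{whenever }k\gamma^N\le T.$$

Thus each $z^N$ is $K$-Lipschitz on $[0,T]$. By Arzelà–Ascoli, along a subsequence, $z^N$ converges uniformly to a $K$-Lipschitz function $y$ with $y(0)=y_0$. The paths $\bar x^N$ have the same limit.

By Lebesgue's theorem, it remains to show that $\dot y(t)\in F(y(t))$ at each $t\in(0,T)$ where $y$ is differentiable. Fix such a $t$ and set

$$h^N=\gamma^N+\sqrt{\|z^N-y\|_T},\qquad q^N=\frac{z^N(t+h^N)-z^N(t)}{h^N}.$$

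We have $h^N\to0$, so $t+h^N\le T$ for large $N$. Replacing $z^N$ by $y$ changes $q^N$ by at most $2\|z^N-y\|_T/h^N\le2h^N$. Therefore $q^N\to\dot y(t)$.

On the other hand, $q^N$ is the average of $f^N(x^N_{\lfloor s/\gamma^N\rfloor})$ over $s\in[t,t+h^N]$. It is thus a convex combination of vectors $f^N(x_k^N)$ with $|k\gamma^N-t|\le h^N$. By Carathéodory's theorem, we can choose $d+1$ points $p^N_0,\dots,p^N_d$ among these $x^N_k$, and weights $\lambda^N_i\ge0$ of sum $1$, such that

$$q^N=\sum_{i=0}^d\lambda_i^Nf^N(p_i^N).\tag{B.1}$$

These points satisfy

$$\|p_i^N-y(t)\|\le\|\bar x^N-y\|_T+Kh^N\to0\qquad\text{and}\qquad\|f^N(p^N_i)\|\le K.$$

Along a further subsequence, $\lambda^N_i\to\lambda_i$ and $f^N(p^N_i)\to w_i$ for every $i$. This subsequence may depend on $t$, which is harmless because $y$ is already fixed. Setting $p_i^N=y(t)$ for all omitted indices $N$ shows that each $w_i$ is one of the accumulation points in the definition (2) of $F(y(t))$. Passing to the limit in (B.1) gives

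$$\dot y(t)=\sum_{i=0}^d\lambda_iw_i\in F(y(t)).\qquad\square$$

We now prove the theorem. Let $n=\lceil T/\gamma^N\rceil$ and

$$M^N(k)=\gamma^N\sum_{j=1}^kU^N(j),\qquad Z^N(t)=y_0+\int_0^tf^N\big(Y^N(\lfloor s/\gamma^N\rfloor)\big)\,ds.$$

Fix $\varepsilon,R>0$ and apply Lemma 5 to $\xi_k=\gamma^NU^N(k)/\varepsilon$. Bound $\phi(\xi_k)$ by $\|\xi_k\|^2$ when $\|U^N(k)\|<R$, and by $3\|\xi_k\|$ otherwise. Since $n\gamma^N\le T+\gamma^N$, we obtain

$$\mathbb P\Big(\max_{k\le n}\|M^N(k)\|\ge\varepsilon\Big)\le(T+\gamma^N)\left(\frac{\gamma^NR^2}{\varepsilon^2}+\frac{3\rho(R)}{\varepsilon}\right).\tag{B.2}$$

Letting $N\to\infty$ and then $R\to\infty$ shows that $\max_{k\le n}\|M^N(k)\|\to0$ in probability.

The function $\bar Y^N-Z^N$ is affine between consecutive multiples of $\gamma^N$. By (1), its value at $k\gamma^N$ is $Y^N(0)-y_0+M^N(k)$. Hence

$$E^N:=\|\bar Y^N-Z^N\|_T\le\|Y^N(0)-y_0\|+\max_{k\le n}\|M^N(k)\|\longrightarrow0\quad\text{in probability.}$$

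Finally, let $D^N=\inf_{y\in\mathscr S_T(y_0)}\|\bar Y^N-y\|_T$. It is measurable, being a $1$-Lipschitz function of the path $\bar Y^N$ (or the constant $+\infty$). Suppose that the theorem fails. Then there is $\eta>0$ such that $\mathbb P(D^N>\eta)>\eta$ for infinitely many $N$. Among these, choose $N_1<N_2<\cdots$ such that $\mathbb P(E^{N_j}>1/j)<\eta$.

For each $j$, the event $\{D^{N_j}>\eta,\ E^{N_j}\le1/j\}$ has positive probability, so we can pick one trajectory of $Y^{N_j}$ for which it occurs. These trajectories satisfy the hypothesis of Lemma 6, yet their interpolations all lie at distance more than $\eta$ from $\mathscr S_T(y_0)$. This contradicts the lemma. □

### Appendix B.2. Proof of Proposition 3

Condition (4) was used only to show that $\max_{k\le n}\|M^N(k)\|\to0$ in probability. Fix $\delta,R>0$ and set

$$\tilde U^N(k+1)=U^N(k+1)\,\mathbf 1_{r^N_k(R)\le\delta}.$$

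The indicator is a function of $Y^N(k)$. Hence $\tilde U^N$ is a martingale difference sequence, and $\mathbb E(\|\tilde U^N(k)\|\mathbf 1_{\|\tilde U^N(k)\|\ge R})\le\delta$. So (B.2) holds for $\tilde U^N$, with $\delta$ in place of $\rho(R)$. Since $\tilde U^N=U^N$ on the event $\{\sup_kr^N_k(R)\le\delta\}$,

$$\mathbb P\Big(\max_{k\le n}\|M^N(k)\|\ge\varepsilon\Big)\le\mathbb P\Big(\sup_kr^N_k(R)>\delta\Big)+(T+\gamma^N)\left(\frac{\gamma^NR^2}{\varepsilon^2}+\frac{3\delta}{\varepsilon}\right).$$

Let $N\to\infty$, then $R\to\infty$, then $\delta\to0$. □

## References

[1] G. Alsmeyer and U. Rösler. The best constant in the Topchii–Vatutin inequality for martingales. *Statistics & Probability Letters*, 65:199–206, 2003.

[2] J.-P. Aubin and A. Cellina. *Differential Inclusions*. Springer, 1984.

[3] M. Benaïm, J. Hofbauer, and S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control and Optimization*, 44(1):328–348, 2005.

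[4] P. Bianchi, W. Hachem, and A. Salim. Constant step stochastic approximations involving differential inclusions: stability, long-run convergence and applications. *Stochastics*, 91(2):288–320, 2019. arXiv:1612.03831.

[5] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[6] I. Fonseca and S. Müller. Quasi-convex integrands and lower semicontinuity in $L^1$. *SIAM J. Mathematical Analysis*, 23(5):1081–1098, 1992.

[7] N. Gast and B. Gaujal. Markov chains with discontinuous drifts have differential inclusion limits. *Performance Evaluation*, 69(12):623–642, 2012.

[8] O. Hájek. Discontinuous differential equations, I. *J. Differential Equations*, 32(2):149–170, 1979.

[9] T. G. Kurtz. *Approximation of Population Processes*. SIAM, 1981.

[10] S. Majewski, B. Miasojedow, and E. Moulines. Analysis of nonsmooth stochastic approximation: the differential inclusion approach. arXiv:1805.01916, 2018.

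[11] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[12] G. Roth and W. H. Sandholm. Stochastic approximations with constant step size and differential inclusions. *SIAM J. Control and Optimization*, 51(1):525–555, 2013.

[13] W. Rudin. *Real and Complex Analysis*. Third edition, McGraw-Hill, 1987.
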